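# An Exact Sparsity Law for Training Sparse Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

**— with a case for increasing learning rates**

## ABSTRACT

L1-regularized kernel logistic regression is attractive because a sparse classifier is cheap to evaluate. The deployed classifier, however, is an iterate of an optimization algorithm, and it may be far denser than the minimizer. We ask how many nonzero coefficients remain after $k$ steps of Stochastic Gradient Descent with Cumulative penalty (SGD-C). We consider the Gaussian kernel, $N$ random training points in a fixed dimension $d$, and a nondegenerate population solution. We prove that the number is $(1+o(1))\,C_*N\,T_k^{-d/(d+2)}$, where $T_k$ is $N$ times the sum of the learning rates and $C_*$ is explicit. The law holds uniformly along the run, and it allows learning rates that grow like $k^{d/2}$. It leads to a two-stage schedule whose last iterate has objective gap $O(k^{-2/3}+1/N)$ in every dimension, with order $Nk^{-d/3}$ nonzero coefficients. For $d\ge5$, this classifier is both sparser and closer to optimal after $k$ single-sample steps than that of FISTA after $k$ full-gradient steps.

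**Categories and Subject Descriptors**

[**Algorithms/Models**]: Classification

**Keywords**

kernel logistic regression, L1-regularization, cumulative penalty, dual averaging, sparsity of iterates, learning-rate schedules

## 1. INTRODUCTION

### 1.1 Sparse Kernel Logistic Regression

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le N$, be training points. Write $\kappa(x,z)=\exp(-|x-z|^2/\sigma^2)$ and $\ell(t)=\log(1+e^{-t})$. Sparse Kernel Logistic Regression (SKLR) minimizes

$$F_N(w)=\frac1N\sum_{i=1}^N\ell\big(y_if_w(x_i)\big)+\lambda\|w\|_1,\qquad f_w=\sum_{i=1}^Nw_i\kappa(x_i,\cdot).\tag{1}$$

This is the objective of Qin, Huang, Chandramouli, He and Kumar [15], divided by $N$. Their penalty is a fixed fraction of the largest useful one, which corresponds here to $\lambda$ of order one.

### 1.2 Sparsity of the iterates

The experiments in [15] show that sparsity depends heavily on the optimizer. In one of them, SGD-C, FISTA and coordinate descent stop at nearly equal objective values with 0.3%, 0.6% and 37.5% nonzero coefficients. The authors also observe, for the linearized kernel, that the first two methods start dense and thin out during training. It is natural to ask what law governs this thinning.

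Existing theory mainly describes the end of the process. For a fixed nondegenerate problem, dual averaging [13, 17] eventually identifies the optimal support [9, 12]. Its small-step dynamics for a fixed number of features are studied in [4]. In a kernel model, every useful column has many near-duplicates, so the margin needed for identification vanishes as $N$ grows. These results therefore do not count the nonzero coefficients during training.

### 1.3 Algorithms for sparse optimization over measures

For large $N$, (1) approximates a problem over signed measures. Chizat [5] showed that Euclidean proximal methods then have dimension-dependent objective gaps. In the present setting the rates are $k^{-2/(d+2)}$ without acceleration and $k^{-4/(d+2)}$ with it. Multiplicative updates avoid this dependence, but they do not produce exact zeros. With stochastic gradients, De Castro, Gadat and Marteau [7] obtain $O(k^{-1/2}\log k)$ for the averaged iterate of a particle method. Their birth-and-death variant [8] has a dimension-dependent exponent. The bounds in [5, 7] do not need the nondegeneracy that we assume.

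### 1.4 Our contribution

We determine the number of nonzero coefficients of SGD-C along its trajectory, including the leading constant (Theorem 1). We know of no earlier law of this kind for a first-order method on a kernel model. The proof shows that the stable learning rate increases as the support shrinks. We use this to obtain the last-iterate rate $k^{-2/3}$ (Theorem 3). Under nondegeneracy, this improves on the stochastic rate of [7] in every dimension, and on the accelerated Euclidean rate of [5] for $d\ge5$.

Section 2 states the law and a lower bound for FISTA. Section 3 treats learning-rate schedules, and Section 4 compares the methods. The longer proofs follow the conclusion.

## 2. OPTIMIZATION ALGORITHMS

### 2.1 Setting

The training points are independent copies of $(X,Y)$, where $X$ has a density $\rho$ on a compact set $\Omega\subset\mathbb R^d$. This distribution, $\sigma$ and $\lambda>0$ are fixed, and $N\to\infty$. The letters $c,C$ denote positive constants depending only on these fixed objects.

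We identify $w\in\mathbb R^N$ with $\sum_iw_i\delta_{x_i}$. For any signed measure $w$ on $\Omega$, let $\|w\|_1$ be its total variation, $\langle\phi,w\rangle=\int\phi\,dw$, and $f_w=\int\kappa(z,\cdot)\,dw(z)$. The population objective and the negative gradient of its loss term are

$$F(w)=\mathbb E\,\ell(Yf_w(X))+\lambda\|w\|_1,\qquad G(f)=-\mathbb E\big[Y\ell'(Yf(X))\,\kappa(X,\cdot)\big].$$

ASSUMPTION 1. *$F$ has a minimizer $w^*=\sum_{j=1}^ms_ja_j\delta_{z_j}$ with $m\ge1$, $s_j=\pm1$, $a_j>0$ and distinct interior points $z_j$. The density is positive and continuous at each $z_j$. The function $p^*=G(f_{w^*})$ satisfies $|p^*|<\lambda$ elsewhere on $\Omega$, and $Q_j=-s_j\nabla^2p^*(z_j)$ is positive definite.*

Optimality already gives $|p^*|\le\lambda$ and $p^*(z_j)=s_j\lambda$. The strict conditions are the usual nondegeneracy requirement in sparse deconvolution [10].

For an example, let $X$ be uniform on the unit ball and, for small $\epsilon$, let
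$$\Pr(Y=1\mid X=x)=(1+e^{-\kappa(x,0)})^{-1}+0.1\cdot\mathbf 1\{|x|\le\epsilon\}.$$
Then $G(\kappa(0,\cdot))$ is positive, even and log-concave, with a negative definite Hessian at $0$. Taking $\lambda$ to be its value at $0$ gives Assumption 1 with $w^*=\delta_0$.

We write $\mathcal E(w)=F(w)-F(w^*)$ for the objective gap. With $\omega_d$ the volume of the unit ball, define

$$\gamma=\frac d{d+2},\qquad b_j=\frac{2^{d/2}\omega_d\,\rho(z_j)}{\sqrt{\det Q_j}},\qquad C_*=\sum_{j=1}^mb_j^{1-\gamma}\Big(\frac{(d+2)a_j}2\Big)^{\gamma}.\tag{2}$$

### 2.2 Stochastic Gradient Descent with Cumulative Penalty (SGD-C)

SGD-C was introduced as a heuristic by Tsuruoka, Tsujii and Ananiadou [16]. Algorithm 1 is the variant of [15], which adds the gradient mixing in Line 4. Our results also hold without that mixing.

**Algorithm 1** SGD-C

1. $w^0\leftarrow0$, $U\leftarrow0$, and $q_i\leftarrow0$ for all $i$.
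2. **for** $k=0,1,\dots$ **do**
3. &emsp;Draw $(x,y)$ uniformly from the training set, and set $\tilde g_k\leftarrow-y\,\ell'(yf_{w^k}(x))\,\kappa(x,\cdot)$.
4. &emsp;$g_k\leftarrow(1-\frac1k)\tilde g_k+\frac1kg_{k-1}$, with $g_0=\tilde g_0$.
5. &emsp;$U\leftarrow U+\eta_k\lambda$.
6. &emsp;**for** $i=1,\dots,N$ **do**
7. &emsp;&emsp;$v\leftarrow w_i^k+\eta_kg_k(x_i)$.
8. &emsp;&emsp;$w_i^{k+1}\leftarrow\max(0,v-U-q_i)$ if $v>0$; $\ \min(0,v+U-q_i)$ if $v<0$; $\ 0$ if $v=0$.
9. &emsp;&emsp;$q_i\leftarrow q_i+w_i^{k+1}-v$.
10. &emsp;**end for**
11. **end for**

Let $n_k$ be the number of nonzero entries of $w^k$. For learning rates $\eta_k>0$, put

$$\tau_k=N\eta_k,\qquad T_k=\sum_{l<k}\tau_l,\qquad\theta_k=\frac{\tau_k}{\max(1,T_k)^\gamma},\qquad p_k=\frac1{T_k}\sum_{l<k}\tau_lg_l.\tag{3}$$

The heuristic coincides exactly with dual averaging, in the form studied for constant steps in [11]. The identity is elementary and may have been noticed before.

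LEMMA 1. *Let $S(t)=\operatorname{sgn}(t)(|t|-\lambda)_+$. Then $w^k_i=\frac{T_k}N\,S(p_k(x_i))$ for all $k\ge1$.*

PROOF. Fix $i$, and let $\Sigma$ be the running sum of the terms $\eta_lg_l(x_i)$. Lines 7 and 9 preserve the relation $w_i=\Sigma+q_i$. We show by induction that $w_i$ is the soft-thresholding of $\Sigma$ at level $U$.

If this holds before a step, then $|q_i|<U$ after Line 5. In Line 7 we have $v=\Sigma+q_i$ with the updated $\Sigma$. If $v>0$, then $\Sigma>-U$ and Line 8 returns $\max(0,\Sigma-U)$, as required. The case $v<0$ is symmetric. If $v=0$, then $|\Sigma|<U$ and Line 8 returns $0$. □

Our main result is the following.

THEOREM 1. *Let Assumption 1 hold. For each $N$, let $\eta_0,\dots,\eta_{K-1}$ be deterministic learning rates such that*

$$(\log N)\max_{k<K}\theta_k\to0,\qquad\frac{NT_K^{-\gamma}}{\log N}\to\infty.\tag{4}$$

*Let $\underline T_N\to\infty$ arbitrarily slowly. Then, uniformly over all $k\le K$ with $T_k\ge\underline T_N$,*

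$$n_k=(1+o_P(1))\,C_*\,N\,T_k^{-d/(d+2)}\qquad\text{and}\qquad\mathcal E(w^k)=o_P(1).\tag{5}$$

*With probability tending to one, $\mathcal E(w^k)\ge c\,T_k^{-2/(d+2)}$ for all these $k$.*

PROOF. See Section 6.2. □

The exponent has a geometric explanation. By Lemma 1, the coefficients near $z_j$ are proportional to the part of a smooth peak that rises above $\lambda$. If this cap has radius $r$, its total weight is of order $T_kr^{d+2}$. The weight must be close to $a_j$, so the cap covers order $NT_k^{-d/(d+2)}$ training points. The work in the proof is to keep every cap near its correct weight under large noisy steps.

The second condition in (4) says that the predicted count is much larger than $\log N$. The first is sharp up to its logarithm, in the following sense.

PROPOSITION 1. *In Theorem 1, suppose that $T_K\to\infty$ and that both labels have positive probability. Take one more step with $\theta_K$ bounded away from zero. Then $\mathcal E(w^{K+1})$ does not tend to zero in probability.*

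PROOF. See Section 6.2. □

### 2.3 Fast Iterative Shrinkage-Thresholding Algorithm (FISTA)

For comparison, run FISTA [1] on (1) from zero with step $1/L$, where $L$ is the Lipschitz constant of the gradient of the loss. The gap exponent below is the one in [5], and we adapt the comparison-point method used there.

THEOREM 2. *Let Assumption 1 hold with $d\ge2$. Let $k\to\infty$ with $Nk^{-2\gamma}/\log N\to\infty$. With probability tending to one, the $k$-th FISTA iterate has at least $cNk^{-2d/(d+2)}$ nonzero entries, and its objective gap is at least $ck^{-4/(d+2)}$.*

PROOF. See Section 6.4. □

## 3. IMPLEMENTATION

### 3.1 Increasing learning rates

Theorem 1 depends on the schedule only through $T_k$, and it does not require the learning rate to decay. Keeping $\theta_k$ equal to a constant $\theta$ makes $\eta_k$ grow like $k^{d/2}$. By (5) and (10) below, once $\theta k$ is large,

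$$n_k\sim C_*N\Big(\frac{d+2}{2\theta k}\Big)^{d/2}.$$

With $\theta=(\log N)^{-2}$, order $\log^2N$ coefficients remain after $N^{2/d}(\log N)^{2-4/d}$ steps. For $d\ge3$, this is a vanishing fraction of one pass over the data.

### 3.2 A two-stage learning-rate scheme

Large steps shrink the caps quickly, but they leave noise in the cap weights. We therefore follow them with a stage of smaller steps:

$$\eta_k=\frac{\max(1,T_k)^{\gamma}}N\times\begin{cases}K^{-1/3},&0\le k<K,\\K^{-2/3},&K\le k<2K.\end{cases}\tag{6}$$

The schedule uses only $N$, $d$ and $K$.

THEOREM 3. *Let Assumption 1 hold, and let $\log^3N\ll K\ll(N/\log N)^{3/d}$. Under schedule (6),*

$$n_{2K}=(1+o_P(1))\,C_*\Big(\frac{d+2}2\Big)^{d/2}NK^{-d/3},\qquad\mathcal E(w^{2K})=O_P\big(K^{-2/3}+N^{-1}\big).$$

*Moreover, $\mathcal E(w^{2K})\ge cK^{-2/3}$ with probability tending to one.*

PROOF. See Section 6.3. □

For $d\ge2$ the term $N^{-1}$ is negligible, so the gap has exact order $K^{-2/3}$.

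## 4. COMPARISON

Table 1 summarizes the results for $d\ge2$, each in the range of its theorem.

| Algorithm | Kernel columns per step | Nonzero fraction | Objective gap |
|---|---|---|---|
| SGD-C, constant $\tau$ | 1 | $\asymp(\tau k)^{-d/(d+2)}$ | $\gtrsim(\tau k)^{-2/(d+2)}$ |
| SGD-C, constant $\theta$ | 1 | $\asymp(\theta k)^{-d/2}$ | $o(1)$ |
| SGD-C, schedule (6) | 1 | $\asymp k^{-d/3}$ | $\asymp k^{-2/3}$ |
| FISTA | $N$ | $\gtrsim k^{-2d/(d+2)}$ | $\gtrsim k^{-4/(d+2)}$ |

**Table 1: Sparsity and objective gap after $k$ steps.**

For $d\ge5$, schedule (6) beats FISTA in both measures by a power of $k$. The increase in the learning rate is needed: within the range of Theorem 1, a nonincreasing schedule has $T_k\le k$, and hence a gap of at least $ck^{-2/(d+2)}$. Section 6.4 shows that Table 1 also holds for the training gap $F_N(w)-\min F_N$.

## 5. CONCLUSION

We have found the exact asymptotic sparsity of SGD-C on SKLR. We have used it to design a schedule whose convergence exponent does not depend on the dimension.

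The results are asymptotic for fixed $d$, and the constants depend on the distribution. Condition (4) requires a small initial rate, so it does not cover the value $\eta_0=0.5$ used in [15]. We have not treated the linearized kernel. We also leave open the exact sparsity of FISTA, and whether another SGD-C schedule can improve the exponent $2/3$.

## 6. PROOFS OF THE SPARSITY LAW AND THE CONVERGENCE RATES

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, with norm $\|\cdot\|$. For $\phi\in\mathcal H$ we have $\sup|\phi|\le\|\phi\|$, and the derivatives of order at most three are bounded by $C\|\phi\|$. Also $\langle\phi,w\rangle=\langle\phi,f_w\rangle_{\mathcal H}$ and $\|f_w\|\le\|w\|_1$. The functions $G(f)$, $\tilde g_k$, $g_k$ and $p_k$ have norm at most one. In particular $\lambda\le1$. We write $f^*=f_{w^*}$.

### 6.1 Local geometry

Fix small disjoint closed balls $B_j\subset\Omega$ centered at $z_j$. On them, $c\le\rho\le C$, $s_jp^*\ge\lambda/2$ and $-s_j\nabla^2p^*\succeq cI$. Define

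$$J\phi=\big(\phi(z_j),\nabla\phi(z_j)\big)_{j\le m},\qquad\xi(w)=\Big(w(B_j)-s_ja_j,\ \int_{B_j}(z-z_j)\,dw\Big)_{j\le m},$$

and $D(w)=\lambda\|w\|_1-\langle p^*,w\rangle$. The next estimates are of a type familiar from super-resolution [3].

LEMMA 2. *There is a positive definite matrix $\Gamma$ such that the following hold for all $w$ and all $\phi\in\mathcal H$.*

*(a) $c\int\min_j|z-z_j|^2\,d|w|\le D(w)\le\mathcal E(w)$, and $|\langle\phi,w-w^*\rangle-J\phi\cdot\xi(w)|\le C\|\phi\|D(w)$.*

*(b) $\|G(f_w)-p^*\|^2\le\mathcal E(w)\le C(D(w)+|\xi(w)|^2)$.*

*(c) If $\mathcal E(w)\le1$, then $\|w\|_1\le2/\lambda$ and $|\xi(w)|^2+\|f_w-f^*\|^2\le C\mathcal E(w)$.*

*(d) $|J(G(f_w)-p^*)+\Gamma\xi(w)|\le C\mathcal E(w)$.*

PROOF. Let $e=f_w(X)-f^*(X)$. Then
$$\mathcal E(w)-D(w)=\mathbb E\big[\ell(Yf_w)-\ell(Yf^*)-Y\ell'(Yf^*)\,e\big].$$
Since $-1<\ell'<0$ and $0<\ell''\le1/4$,

$$2\,\mathbb E\big(\ell'(Yf_w)-\ell'(Yf^*)\big)^2\le\mathcal E(w)-D(w)\le\mathbb E\min(e^2,|e|).\tag{7}$$

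Assumption 1 gives $\lambda-|p^*(z)|\ge c\min_j|z-z_j|^2$ on $\Omega$. This and a Taylor expansion of $\phi$ on each ball prove (a). Taking $\phi=\kappa_X:=\kappa(X,\cdot)$ gives $e=J\kappa_X\cdot\xi(w)+O(D(w))$, so (7) proves (b).

Set $\Gamma=\mathbb E[\ell''(Yf^*)\,J\kappa_X(J\kappa_X)^T]$. Gaussians with distinct centers and their first derivatives are linearly independent analytic functions. Since $X$ has a density, $\Gamma$ is positive definite.

If $\mathcal E(w)\le1$, then $\lambda\|w\|_1\le F(w)\le1+\log2$. The predictions are therefore bounded, and $\mathbb Ee^2\le C\mathcal E(w)$. The expansion of $e$ gives $|\xi(w)|^2\le C\mathcal E(w)$. Taking the supremum over $\|\phi\|\le1$ in (a) completes (c).

A Taylor expansion of $\ell'$ bounds the left side of (d) by $C(\mathbb Ee^2+D(w))$. This proves (d) when $\mathcal E(w)\le1$. Otherwise that side is at most $C(1+\|w\|_1)\le C\mathcal E(w)$. □

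We next describe the caps. Fix a small $\epsilon_0$, with $C\epsilon_0\le1$ for the constant in Lemma 2(a), and a large $T_{\min}\ge3$. Let $T_{\max}$ satisfy $NT_{\max}^{-\gamma}/\log N\to\infty$. Call $(p,T)$ *regular* if $\|p-p^*\|\le\epsilon_0$ and $T_{\min}\le T\le T_{\max}$. Put $r=p-p^*$ and $h=T^{-2/(d+2)}$, so that $Th=T^\gamma=h^{-d/2}$.

For a regular pair, $|p|\le\lambda-h$ on $\Omega\setminus\bigcup_jB_j$. On $B_j$, the function $s_jp$ is positive and strongly concave. Its maximizer $\hat z_j$ lies in the inner half of $B_j$ and satisfies $|\hat z_j-z_j|\le C|Jr|$. Moreover,
$$\psi_j(z):=s_j\big(p(\hat z_j)-p(z)\big)\asymp|z-\hat z_j|^2.$$
Define
$$\nu_j(t)=\frac{T^\gamma}N\,\#\{i:x_i\in B_j,\ \psi_j(x_i)<th\},\qquad M_j(t)=\int_{-\infty}^t\nu_j(s)\,ds.$$

The *cap of level $t$* on $B_j$ is the vector with entries $s_j\frac TN(th-\psi_j(x_i))_+$ for $x_i\in B_j$, and zero elsewhere. It has $NT^{-\gamma}\nu_j(t)$ nonzero entries and $\ell_1$ norm $M_j(t)$. The vector $w(p,T)=\frac TN(S(p(x_i)))_i$ is the sum of the caps with levels $t_j=(s_jp(\hat z_j)-\lambda)/h$.

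LEMMA 3. *On events of probability tending to one, depending only on the training set, the following hold for all regular pairs.*

*(a) $\nu_j(1)\ge c$, and $\nu_j(t)\le C(1+t)^{d/2}$ for $t\ge0$.*

*(b) $\nu_j(t)\to b_jt^{d/2}$ uniformly on bounded subsets of $[0,\infty)$, as $N,T\to\infty$ and $\|r\|\to0$.*

*(c) Fix $A$. For large $N$, any $w\in\mathbb R^N$ with $\|w\|_1\ge1/A$ and $N\|w\|_2^2\le AT^\gamma$ has at least $NT^{-\gamma}/A^3$ nonzero entries, and $\mathcal E(w)\ge c_Ah$.*

PROOF. Let $P$ and $P_N$ be the true and empirical laws of $X$. Ellipsoids have finite VC dimension. By the relative deviation inequality [2, Theorem 5.1], with probability tending to one every ellipsoid $E$ satisfies
$$|P_N(E)-P(E)|\le C\sqrt{P(E)\log N/N}+C\log N/N.$$
Hence $T^\gamma P_N(E)=(1+o(1))T^\gamma P(E)+o(1)$, uniformly in $E$ and $T\le T_{\max}$.

The set $\{\psi_j<h\}$ contains a ball of radius $c\sqrt h$. The set $\{\psi_j<th\}$ lies in a ball of radius $C\sqrt{th}$ about $\hat z_j$. If that ball leaves $B_j$, then $th\ge c$, and we use $\nu_j\le h^{-d/2}$ instead. This proves (a).

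In the limit of (b), the set $\{\psi_j<th\}$ lies between the ellipsoids $\{\frac12(z-\hat z_j)^TQ_j(z-\hat z_j)<(1\pm o(1))th\}$, on which $\rho\to\rho(z_j)$. Their volumes give (b).

The count in (c) follows from Cauchy–Schwarz. The same inequality bounds the mass of $|w|$ within distance $\epsilon\sqrt h$ of the points $z_j$ by $\sqrt{A(C\epsilon^d+o(1))}$. For small fixed $\epsilon$ this is below $1/(2A)$. Lemma 2(a), applied to the remaining mass, completes the proof. □

We work on these events from now on. The standard potential for dual averaging is

$$V(u)=\frac{T^2}{2N}\sum_iS(p(x_i))^2-T\langle p,u\rangle+\lambda T\|u\|_1+\frac N2\|u\|_2^2.$$

Completing the square shows that $V\ge0$. Let $\mathcal U$ be the set of vectors supported in $\bigcup_jB_j$ that have sign $s_j$ and $\ell_1$ norm $a_j$ on $B_j$. For any $p$ and $T>0$, set

$$\Phi=T^{-\gamma}\min_{u\in\mathcal U}V(u).$$

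This quantity measures the error in the cap weights. For a regular pair, define $\bar t_j$ by $M_j(\bar t_j)=a_j$, and let $\bar u=\bar u(p,T)\in\mathcal U$ be the sum of the caps with levels $\bar t_j$.

LEMMA 4. *Let $(p,T)$ be regular and $w=w(p,T)$.*

*(a) $\bar u$ minimizes $V$ over $\mathcal U$. Also $N\|\bar u\|_2^2\le CT^\gamma$ and $\mathcal E(\bar u)\le C(h+|Jr|^2)$.*

*(b) $t_j\le C(1+\sqrt\Phi)$ and $\mathcal E(w)\ge c\min(\Phi,1)$.*

*(c) If $\Phi\le1$, then $(M_j(t_j)-a_j)^2\le C\Phi$, $\ N\|w\|_2^2\le CT^\gamma$, and $\mathcal E(w)\le C(\Phi+h+|Jr|^2)$.*

PROOF. On $\mathcal U$, the potential equals a constant plus $\sum_j\sum_{x_i\in B_j}(T\psi_j(x_i)|u_i|+Nu_i^2/2)$. The optimality conditions for this problem identify $\bar u$ as its minimizer.

Regard the contribution of $B_j$ to $V(\bar u)$ as a function of $t_j$. It vanishes at $\bar t_j$ and has derivative $Th(M_j(t_j)-a_j)$. Thus

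$$\Phi=\sum_j\int_{\bar t_j}^{t_j}(M_j(t)-a_j)\,dt,\tag{8}$$

and every summand is nonnegative.

Lemma 3(a) gives $M_j(t)\ge c(t-1)$, so $\bar t_j\le C$. Let $u$ be any sum of caps with levels at most $C$. Its entries are $O(T^\gamma/N)$ and its $\ell_1$ norm is bounded, so $N\|u\|_2^2\le CT^\gamma$. On $B_j$ it has sign $s_j$ and is supported within $C(\sqrt h+|Jr|)$ of $z_j$. Lemma 2(b) then gives

$$\mathcal E(u)\le C\Big(h+|Jr|^2+\sum_j\big(|u|(B_j)-a_j\big)^2\Big).\tag{9}$$

This proves (a).

Wherever $M_j(t)\ge a_j/2$, we have $\nu_j(t)\ge c$. For $t\ge1$ this is Lemma 3(a), and for $t<1$ it follows from $M_j(t)\le t\nu_j(t)$. Hence $\Phi\ge c(t_j-\bar t_j)_+^2$, which bounds $t_j$. If $\mathcal E(w)$ is below a small constant, Lemma 2(c) gives $|M_j(t_j)-a_j|\le C\sqrt{\mathcal E(w)}\le a_j/2$. Then $|t_j-\bar t_j|\le C\sqrt{\mathcal E(w)}$, and (8) gives $\Phi\le C\mathcal E(w)$. This proves (b).

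If $\Phi\le1$, then $\nu_j\le C$ between $t_j$ and $\bar t_j$. Therefore
$$(M_j(t_j)-a_j)^2=2\int_{\bar t_j}^{t_j}(M_j-a_j)\nu_j\le C\Phi.$$
The bounds for sums of caps, including (9), now prove (c). □

### 6.2 Proof of Theorem 1

A subscript $k$ on $V,\Phi,\bar u,r$ or $h$ refers to the pair $(p_k,T_k)$, with $V_0(u)=N\|u\|_2^2/2$. Take $T_{\max}=T_K$ and $\theta=\max_k\theta_k$. When $T_k\ge1$ we have $T_{k+1}=T_k(1+\theta_kh_k)$, so

$$h_{k+1}^{-1}-h_k^{-1}=\Big(\frac2{d+2}+o(1)\Big)\theta_k.\tag{10}$$

Write $g_k=G(f_{w^k})+e_k$. We use the usual inequality for dual averaging [13, 17], with its quadratic term restricted to the active coordinates.

LEMMA 5. *For every $u\in\mathbb R^N$,*
$$V_{k+1}(u)\le V_k(u)-\tau_k\big(\mathcal E(w^k)-\mathcal E(u)\big)+\tau_k\langle e_k,w^k-u\rangle+2\tau_k^2\,\frac{n_k+n_{k+1}}N.$$

PROOF. For $0\le t\le\tau_k$, let $\chi_i(t)=\big(|T_kp_k(x_i)+tg_k(x_i)|-\lambda(T_k+t)\big)_+$. This function is convex, so it vanishes identically if $w_i^k=w_i^{k+1}=0$. The derivative of $\chi_i^2/2$ is 4-Lipschitz, and its value at zero is $N(w_i^kg_k(x_i)-\lambda|w_i^k|)$. Summing the resulting Taylor bounds gives
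$$V_{k+1}(u)-V_k(u)\le\tau_k\big(\langle g_k,w^k-u\rangle-\lambda\|w^k\|_1+\lambda\|u\|_1\big)+2\tau_k^2(n_k+n_{k+1})/N.$$
Convexity of the population loss finishes the proof. □

We now prove Theorem 1 in four steps.

PROOF. *Step 1: localization.* Let $T^\circ\ge T_{\min}$ be a constant, to be fixed in Step 4. Let $k^\circ$ be the first index with $T_k\ge T^\circ$. For large $N$ and $k\le k^\circ$, we have $\|w^k\|_1\le T_k\le2T^\circ$. Evaluating $V_{k^\circ}$ at $\bar u(p^*,T_{k^\circ})$ shows that $\Phi_{k^\circ}$ is at most a constant $\Phi^\circ$ depending on $T^\circ$.

By Lemmas 3(a) and 4(b), we can choose $R>\max(2T^\circ,2/\lambda)$ such that every regular pair with $\Phi\le\Phi^\circ+2$ has $\|w(p,T)\|_1\le R$. Constants written $C'$ may depend on $T^\circ$ and $R$. Constants written $c,C$ do not.

Let $k^\dagger$ be the first $k\in[k^\circ,K]$ with $\|w^k\|_1>R$ or $\|r_k\|>\epsilon_0$, and let $k^\dagger=\infty$ if there is none. All martingales below are stopped at $k^\dagger$.

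For $k<\min(k^\dagger,K)$, the last term in Lemma 5 is at most $C'\tau_k\theta_k$. This is immediate for $k<k^\circ$. For $k\ge k^\circ$, the bound $M_j(t_j)\le R$ gives $t_j\le C'$. Also $\sup|p_{k+1}-p_k|\le2\theta_kh_k\le h_k$. Both supports therefore lie in the caps of levels $t_j+1$ at time $k$. Lemma 3(a) gives $n_k+n_{k+1}\le C'NT_k^{-\gamma}$, as needed.

*Step 2: the averaged gradient.* Let $G_N$ be the empirical version of $G$. Then
$$\Delta:=\sup_{\|f\|\le R}\|G_N(f)-G(f)\|=O_P(N^{-1/2}).$$
Indeed, $\Delta$ is the uniform deviation over the functions $\ell'(yf(x))\,y\phi(x)$ with $\|f\|\le R$ and $\|\phi\|\le1$. Fixed balls of $\mathcal H$ have Rademacher complexity $O(N^{-1/2})$. The contraction principle [2], together with $4ab=(a+b)^2-(a-b)^2$, extends that bound to these products.

Split $e_k=\zeta_k+\beta_k$, where $\zeta_k=\tilde g_k-G_N(f_{w^k})$. Given the data, the $\zeta_k$ are martingale differences of norm at most 2. For $k<k^\dagger$, we have $\|\beta_k\|\le\Delta+2/\max(k,1)$.

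Since $T_k\le(1+\theta)^k<3$ for $k\le1/\theta$, we have $k^\circ>1/\theta$. Thus $\|\beta_k\|\le\Delta+2\theta$ for $k^\circ\le k<k^\dagger$. For $k\le k^\dagger$,

$$\sum_{l<k}\tau_l\|\beta_l\|\le T_k(\Delta+2\theta)+C\theta\log(1/\theta).\tag{11}$$

Let $k^\circ\le k\le\min(k^\dagger,K)$. Sum Lemma 5 over $l<k$ with $u=\bar u(p^*,T_k)$, and use Lemma 4(a). This gives

$$\frac1{T_k}\sum_{l<k}\tau_l\mathcal E(w^l)\le Ch_k+C'\Big(\theta+\Delta+\frac{\theta\log(1/\theta)}{T_k}+W_k\Big),\tag{12}$$

where
$$T_kW_k=\Big|\sum_{l<k}\tau_l\langle\zeta_l,w^l\rangle\Big|+\Big\|\sum_{l<k}\tau_l\zeta_l\Big\|.$$

The Hájek–Rényi–Chow maximal inequality [6], applied to the squared norms of these two martingales, yields
$$\Pr\Big(\max_kW_k>\epsilon\Big)\le\frac{C'}{\epsilon^2}\sum_l\frac{\tau_l^2}{\max(1,T_{l+1})^2}\le\frac{C'\theta}{\epsilon^2}\int_0^\infty\max(1,T)^{\gamma-2}\,dT\to0.$$

Now $r_k$ is the weighted average of the terms $G(f_{w^l})-p^*+e_l$. Lemma 2(b), Jensen's inequality, (11) and (12) give, uniformly in this range of $k$,

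$$\|r_k\|^2\le Ch_k+o_P(1).\tag{13}$$

*Step 3: the cap weights.* Let $k^\circ\le k<\min(k^\dagger,K)$. Since $\Phi_{k+1}\le T_k^{-\gamma}V_{k+1}(\bar u_k)$, Lemma 5 gives

$$\Phi_{k+1}\le\Phi_k-\theta_k\big(\mathcal E(w^k)-\mathcal E(\bar u_k)\big)+\theta_k\langle e_k,w^k-\bar u_k\rangle+C'\theta_k^2.\tag{14}$$

Divide $[k^\circ,K)$ into consecutive blocks on which $\sum\theta_l$ lies in $[1,2]$, allowing a shorter last block. By (4) and (10), there are $O(N^2)$ blocks. By the maximal Azuma inequality, the partial sums of $\theta_l\langle\zeta_l,w^l-\bar u_l\rangle$ within a block exceed $\epsilon$ in absolute value with probability at most $2\exp(-\epsilon^2/(C'\theta))$. Since $\theta\log N\to0$, these partial sums are $o_P(1)$ simultaneously in all blocks.

Sum (14), and use Lemma 4 and (13). Uniformly for $k^\circ\le k'<k\le\min(k^\dagger,K)$,
$$\Phi_k\le\Phi_{k'}+o_P(1)-\sum_{l=k'}^{k-1}\theta_l\big(c\min(\Phi_l,1)-Ch_l-o_P(1)\big).$$

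Fix $\epsilon\in(0,1]$, and let $k_1\ge k^\circ$ be the first index with $Ch_{k_1}\le c\epsilon/4$. For $k>k_1$, take $k'$ to be the last index in $[k_1,k)$ with $\Phi_{k'}\le\epsilon$. If there is none, take $k'=k_1$. With probability tending to one, each summand with $\Phi_l>\epsilon$ is at least $c\epsilon\theta_l/2$. Therefore

$$\Phi_k\le\max\Big\{\epsilon,\ \Phi_{k_1}-\frac{c\epsilon}2\sum_{l=k_1}^{k-1}\theta_l\Big\}+o_P(1).\tag{15}$$

*Step 4: conclusion.* Choose $T^\circ$ so large that $k_1=k^\circ$ when $\epsilon=1$, and that $Ch_{k^\circ}\le\epsilon_0^2/2$ in (13). With probability tending to one, (13) and (15) give $\|r_k\|\le\epsilon_0$ and $\Phi_k\le\Phi^\circ+2$ up to and including $\min(k^\dagger,K)$. The choice of $R$ then forces $k^\dagger=\infty$.

For each fixed $\epsilon$, (10) shows that the sum in (15) diverges uniformly over $T_k\ge\underline T_N$. Hence $\Phi_k$ and $\|r_k\|$ tend to zero in probability, uniformly over these $k$. Lemma 4(c) gives $\mathcal E(w^k)\to0$ and $M_j(t_j)\to a_j$.

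The levels are bounded above, so Lemma 3(b) yields $\frac{2b_j}{d+2}t_j^{(d+2)/2}\to a_j$. It follows that
$$\frac{n_k}{NT_k^{-\gamma}}=\sum_j\nu_j(t_j)\to\sum_jb_j\Big(\frac{(d+2)a_j}{2b_j}\Big)^\gamma=C_*.$$
The lower bound on the gap follows from Lemmas 4(c) and 3(c). □

PROOF OF PROPOSITION 1. With probability bounded away from zero, the next label drawn is $-s_1$. In that case $s_1g_K\le1/K\le\lambda/2$ everywhere, for large $N$. Lemma 1 then gives
$$s_1w^{K+1}(B_1)\le M_1(t_1-\lambda\theta_K/2),$$
where $M_1$ and $t_1$ refer to time $K$. By Lemma 3(b), the right side stays below $a_1$ by a fixed amount. Thus $|\xi(w^{K+1})|$ is bounded away from zero, and Lemma 2(c) applies. □

### 6.3 Proof of Theorem 3

PROOF. Put $\theta=K^{-1/3}$, $T=T_{2K}$ and $\epsilon=\theta+N^{-1/2}$. The sum $T_k$ reaches 1 after $\lceil1/\theta\rceil$ steps. By (10),
$$h_k\sim\tfrac{d+2}2K^{-2/3}\quad\text{uniformly for }K\le k\le2K.$$
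So (4) holds with horizon $2K$. Theorem 1 gives the count and the lower bound.

For the upper bound we keep the notation of Section 6.2. Since $\tau_k\le\theta T^\gamma\le CT/K$, we have $\sum_k\tau_k^2\le CT^2/K$ and $W_{2K}=O_P(K^{-1/2})$. By (11) and (12),

$$\sum_{k<2K}\tau_k\big(\mathcal E(w^k)+\|\beta_k\|\big)=O_P(T\epsilon).\tag{16}$$

*Step 1: the cap positions.* The argument for (13) locates the caps only to precision $\sqrt\epsilon$. We improve this to $\epsilon$ by measuring the summed gradients in an inverse-Hessian norm. This idea comes from the analysis of quadratic problems in [11, 14].

Let $k^\circ\le k<\min(k^\dagger,2K)$. Lemma 1 gives $\langle p_k,w^k\rangle\ge\lambda\|w^k\|_1$, so $\langle r_k,w^k\rangle\ge D(w^k)$. Also $\langle r_k,w^*\rangle\le\sum_ja_jt_jh_k\le C'h_k$. By Lemma 2(a) and the choice of $\epsilon_0$,

$$Jr_k\cdot\xi(w^k)\ge(1-C\epsilon_0)D(w^k)-C'h_k\ge-C'h_k.\tag{17}$$

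Set $Z_k=T_kJr_k$. The increment $Z_{k+1}-Z_k=\tau_kJ(g_k-p^*)$ has norm at most $C\tau_k$. By Lemma 2(d), it equals
$$\tau_k\big(-\Gamma\xi(w^k)+J\zeta_k+O(\mathcal E(w^k)+\|\beta_k\|)\big).$$
Using (17), we find that the increment of $Z_k^T\Gamma^{-1}Z_k$ is at most

$$C'\tau_kT_k^\gamma+C\tau_k^2+C\tau_k|Z_k|\big(\mathcal E(w^k)+\|\beta_k\|\big)+2\tau_kZ_k^T\Gamma^{-1}J\zeta_k.\tag{18}$$

Fix $\Lambda\ge1$, and let $k^\ddagger$ be the first $k\ge k^\circ$ with $|Z_k|>\Lambda T\epsilon$. Sum (18) from $k^\circ$ until $\min(k^\dagger,k^\ddagger,2K)$.

The initial value and the first two terms contribute at most $C'(1+T^2h_{2K}+T^2/K)\le C'T^2\epsilon^2$. The third term contributes $\Lambda\,O_P(T^2\epsilon^2)$ by (16). The fourth is a martingale with standard deviation at most $C\Lambda T^2\epsilon^2$.

On the event $\{k^\dagger=\infty,\ k^\ddagger\le2K\}$, the total is at least $c\Lambda^2T^2\epsilon^2$. Hence
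$$\lim_{\Lambda\to\infty}\limsup_{N\to\infty}\Pr(k^\ddagger\le2K)=0.$$

*Step 2: the second stage.* For $K\le k\le2K$, let $I_k$ be the indicator of the event that $\min(k^\dagger,k^\ddagger)>k$ and that $\Phi_l\le1$ and $\mathcal E(w^l)\le1$ for all $K\le l\le k$. By Step 1 and Section 6.2, $\Pr(I_{2K}=1)$ is arbitrarily close to one for large $\Lambda$ and $N$.

Suppose $I_k=1$. Since $T_k\ge T/2$, we have $|Jr_k|\le2\Lambda\epsilon$. Lemma 4(a) gives $\mathcal E(\bar u_k)\le C\Lambda^2\epsilon^2\le1$. By Lemma 2(c),
$$|\langle\beta_k,w^k-\bar u_k\rangle|\le C\|\beta_k\|\Big(\sqrt{\mathcal E(w^k)}+\sqrt{\mathcal E(\bar u_k)}\Big)\le\tfrac12\mathcal E(w^k)+\mathcal E(\bar u_k)+C(\Delta+\theta)^2.$$

Insert this in (14), where now $\theta_k=\theta^2$, and use Lemma 4(b). Taking expectations conditional on the data, and using $I_{k+1}\le I_k$, gives
$$\mathbb E[\Phi_{k+1}I_{k+1}]\le(1-c\theta^2)\,\mathbb E[\Phi_kI_k]+C'\theta^2(\Lambda^2\epsilon^2+\Delta^2).$$
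After $K$ steps,
$$\mathbb E[\Phi_{2K}I_{2K}]\le e^{-cK^{1/3}}+C'(\Lambda^2\epsilon^2+\Delta^2).$$

Thus $\Phi_{2K}$, $h_{2K}$ and $|Jr_{2K}|^2$ are all $O_P(\epsilon^2)$. Lemma 4(c) gives $\mathcal E(w^{2K})=O_P(\epsilon^2)$. □

### 6.4 Proof of Theorem 2

We first compare the training and population gaps. As a function of $f_w$, the difference $F_N-F$ vanishes at zero and is $\Delta$-Lipschitz on the ball of radius $2/\lambda$. Consequently, with probability tending to one, every $w$ with $F_N(w)\le\log2$ has $\mathcal E(w)\le1$. This includes the minimizer of $F_N$.

If $\mathcal E(w)\le1$ and $\mathcal E(u)\le1$, Lemma 2(c) gives
$$|(F_N-F)(w)-(F_N-F)(u)|\le\Delta\|f_w-f_u\|\le\tfrac12\big(\mathcal E(w)+\mathcal E(u)\big)+C\Delta^2.$$
Apply this first with $u$ the minimizer of $F_N$. Then apply it with $u$ placing weight $s_ja_j$ on the training point nearest to $z_j$, for which $\mathcal E(u)=O_P(N^{-2/d})$. We obtain

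$$\tfrac12\mathcal E(w)-O_P(N^{-2/d}+N^{-1})\le F_N(w)-\min F_N\le\tfrac32\mathcal E(w)+O_P(N^{-1}).\tag{19}$$

When $d\ge2$ and $Nh^{d/2}\to\infty$, both error terms are $o_P(h)$. This justifies the last statement of Section 4.

PROOF OF THEOREM 2. Take $T=T_{\max}=k^2$ and $u=\bar u(p^*,T)$. By Lemma 4(a) and (19), with probability tending to one,
$$N\|u\|_2^2\le CT^\gamma,\qquad F_N(u)-\min F_N\le Ch.$$
The kernel entries lie between a positive constant and 1, so $cN\le L\le N/4$.

Let $\hat w^l$ be the FISTA iterates and $\alpha_l\in[l/2,l]$ their momentum parameters, with $\alpha_1=1$. Put $v^l=\alpha_l\hat w^l-(\alpha_l-1)\hat w^{l-1}$. For a constant step, the proof of [1, Lemma 4.1 and Theorem 4.4] applies to an arbitrary comparison point. It gives

$$\frac{2\alpha_l^2}L\big(F_N(\hat w^l)-F_N(u)\big)+\|v^l-u\|_2^2\le\|u\|_2^2.\tag{20}$$

Hence $N\|v^l\|_2^2\le C(T^\gamma+Th)\le CT^\gamma$ for all $l\le k$. The iterate $\hat w^k$ is a convex combination of $v^1,\dots,v^k$, so it satisfies the same bound.

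Inequality (20) also gives $F_N(\hat w^k)\le F(w^*)+o_P(1)$. Since $\xi(0)\ne0$, Lemma 2(c) shows that $F(w^*)<F(0)=\log2$. On the other hand, $F_N(w)\ge\log2-\|w\|_1$ for every $w$. Thus $\|\hat w^k\|_1\ge c$ with probability tending to one, and Lemma 3(c) gives both assertions. □
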